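\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Si}{\mathcal{S}^{\infty}}
\newcommand{\Ht}{\mathcal{H}^{2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks[2]
\begin{document}

\title{Exact rates of penalization for diagonally quadratic BSDE\\ with oblique reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study obliquely reflected backward stochastic differential equations with bounded data, constant positive switching costs obeying the strict triangle inequality, and diagonally quadratic generators $h_i(t,y)+f_i(z_i)$. For every fixed deterministic family $(f_i)$ we determine, up to constants, the worst-case penalization error of $Y$ and of $Z$, and the worst-case growth of the moments of the reflecting process $K$. When all $f_i$ coincide, Luo and Zhu showed that $K$ is bounded and that the penalized solution with parameter $m$ violates the constraint by $O(1/m)$ uniformly. We prove that each of these properties holds for all data if and only if the differences $f_i-f_j$ are bounded. For risk-sensitive switching with constant drifts that are not all equal, the worst-case error of $Y$ has order $m^{-1/2}$, while that of $Z$ has order $m^{-1/2}$ for two modes and $m^{-1/4}$ for three or more.
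\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20, 65C30.

\section{Introduction}
Let $W$ be a Brownian motion, $T>0$ and $n\ge2$. We are concerned with the obliquely reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{R}
\begin{cases}
Y_i(t)=\xi_i+\int_t^T\big(h_i(s,Y(s))+f_i(s,Z_i(s))\big)ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\\[2pt]
Y_i(t)\le\min\limits_{j\ne i}\{Y_j(t)+k_{i,j}\},\qquad t\in[0,T],\\
\int_0^T\big(Y_i(s)-\min\limits_{j\ne i}\{Y_j(s)+k_{i,j}\}\big)dK_i(s)=0,\qquad i=1,\dots,n,
\end{cases}
\end{equation}
and with its penalized version
\begin{equation}\label{P}
\begin{cases}
Y^m_i(t)=\xi_i+\int_t^T\big(h_i(s,Y^m(s))+f_i(s,Z^m_i(s))\big)ds-\int_t^TdK^m_i(s)-\int_t^TZ^m_i(s)dW(s),\\[2pt]
K^m_i(t)=m\sum_{j\ne i}\int_0^t\big(Y^m_i(s)-Y^m_j(s)-k_{i,j}\big)^+ds,\qquad i=1,\dots,n.
\end{cases}
\end{equation}
Here $\xi$ and $h(\cdot,0)$ are bounded, $h$ is Lipschitz in $y$, each $f_i$ may grow quadratically in $z$, and the switching costs $k_{i,j}$, $i\neq j$, are positive constants obeying the strict triangle inequality. We ask how fast \eqref{P} approaches \eqref{R}, and how large $K$ can be.

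For Lipschitz generators, Hu and Tang \cite{HT10} solved \eqref{R} as the limit of \eqref{P} and showed that $Y^m$ violates the constraint by $O(1/m)$ in $L^2(P\otimes dt)$. Coupling in $y$ was treated by Hamad\`ene and Zhang \cite{HZ} and by Chassagneux et al.\ \cite{CEK}. Luo and Zhu \cite{LZ} allowed quadratic growth under the condition $f_1=\dots=f_n$. They found that $K$ is then bounded and, for $h_i$ depending on $y_i$ only, that the violation is $O(1/m)$ uniformly in $(\omega,t)$. Upper bounds on the penalization error itself are known for related equations. For scalar reflected BSDEs, Gobet and Wang \cite{GW} obtained the order $1/2$, and the order $1$ when $K$ has a bounded density. Jia et al.\ \cite{JLZ} extended the order $1/2$ to quadratic generators with a semimartingale obstacle. For a class of Markovian equations with two barriers, Lee and Park \cite{LP} obtained the order $1$ for $Y$ and $1/2$ for $Z$. Reisinger and Zhang estimated the error for finite-dimensional monotone switching systems \cite{RZ1} and for quasi-variational inequalities \cite{RZ2}. We know of no earlier lower bound for \eqref{P}, and of no rate for $Y^m-Y$ in the quadratic case.

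Our starting point is the question of how far the condition $f_1=\dots=f_n$ can be relaxed. Solvability does not need it, but the quantitative statements do, in a way that can be computed. For deterministic, time-independent $f_i$, normalized by $f_i(0)=0$, put $D(z)=1+\max_{i,j}|f_i(z)-f_j(z)|$ and
\begin{equation}\label{rates}
\rho(m)=\sup_{z}\frac{D(z)}{m+|z|^2},\qquad
\sigma(m)=\sup_{z}\frac{D(z)}{\sqrt{(1+|z|^2)(m+|z|^2)}},\qquad
\zeta(m)=\begin{cases}\sigma(m),&n=2,\\ \sqrt{\rho(m)},&n\ge3.\end{cases}
\end{equation}
We prove that for \emph{every} such family and every cost matrix as above, the worst case over a sufficiently large ball of data $(\xi,h)$ is, for large $m$ and all $p$,
\[
\|Y^m-Y\|_{\Si}\asymp\rho(m),\qquad \|(Z^m-Z)\cdot W\|_{BMO}\asymp\zeta(m),\qquad \|K(T)\|_{L^p}\asymp p\,\rho(p).
\]
A single non-Markovian datum attains all three orders. The worst-case orders remain the same if the errors are measured by $|Y^m(0)-Y(0)|$ and in $\Ht$. It follows that the two conclusions of \cite{LZ} extend to bounded differences $f_i-f_j$ and no further. The rates for $Z$ with two and with three modes already differ for linear generators. In particular, the order $1/2$ known in the scalar case fails for the scheme of \cite{HT10}, where the order can be exactly $1/4$.

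The upper bounds come from a maximum principle applied to $Y^m-(1+\lambda)Y$. The factor $1+\lambda$ is a version of the strict sub- and supersolution device for switching systems, see \cite{IK,RZ2}. The bound on the density of $K$ adapts the local time argument of El Karoui et al.\ \cite[Proposition 4.2]{EK}, and the changes of measure are of the kind used in \cite{LZ}. For the lower bounds we build solutions forwards in time. A burst of volatility of duration at most $1/m$ creates an error of order $\rho(m)$ in one component. A third mode can then be made to choose about $1/\rho(m)$ times between this component and an exact one, and each choice adds about $\rho(m)^2$ to the quadratic variation of its error.

Section 2 contains the setting and the main results. Solvability is proved in subsection 2.1, the upper bounds in subsection 2.2 and the lower bounds in subsection 2.3. Section 3 treats the RBSDE of risk-sensitive switching.

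\section{Penalization of diagonally quadratic BSDE with oblique reflection}
The Brownian motion $W=(W^1,\dots,W^d)$ is defined on $(\Omega,\mathcal F,P)$, its augmented filtration is $(\mathcal F_t)$, and $E_\tau=E[\,\cdot\,|\mathcal F_\tau]$. The symbol $|\cdot|$ stands for the maximum norm of $y\in\mathbb R^n$ and for the Euclidean norm of $z\in\mathbb R^d$ or $\mathbb R^{n\times d}$. The letters $m,p$ denote positive integers, and a dot denotes a density with respect to $dt$. We use the following notation.
\begin{itemize}
\item $\Si$ is the space of continuous adapted $Y$ with $\|Y\|_{\Si}=\|\sup_t|Y(t)|\|_\infty<\infty$.
\item $\Ht$ is the space of predictable $Z$ with $\|Z\|_{\Ht}^2=E\int_0^T|Z|^2dt<\infty$.
\item For a continuous adapted non-decreasing $A$, we put $\|A\|_*=\sup_\tau\|E_\tau[A(T)-A(\tau)]\|_\infty$, where $\tau\le T$ runs over stopping times. For a process $a\ge0$, we put $[a]_*=\|\int_0^\cdot a\,dt\|_*$.
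\item $Z\cdot W=\int_0^\cdot Z\,dW$ belongs to $BMO$ if $\|Z\cdot W\|_{BMO}^2=[\,|Z|^2]_*<\infty$.
\end{itemize}
Fix $\gamma>0$. Our assumptions are the following. The third is needed only for lower bounds.
\begin{itemize}
\item[(A1)] Each $f_i(\cdot,z)$ is predictable, $f_i(t,0)=0$, and for all $\omega,t,z,\bar z$,
\[|f_i(t,z)-f_i(t,\bar z)|\le\gamma(1+|z|+|\bar z|)|z-\bar z|.\]
\item[(A2)] $k_{i,i}=0$, $k_*:=\min_{i\ne j}k_{i,j}>0$ and $\kappa:=\min_{i\ne j,\,j\ne l}(k_{i,j}+k_{j,l}-k_{i,l})>0$.
\item[(A3)] The functions $f_i$ do not depend on $(\omega,t)$.
\end{itemize}
The condition $f_i(t,0)=0$ is a normalization, since a bounded term can be moved into $h_i$. Let $\overline Q=\{y:y_i\le y_j+k_{i,j}\text{ for all }i,j\}$. We write $(\xi,h)\in\mathcal D_R$ if $\xi$ is $\mathcal F_T$-measurable with values in $\overline Q$, each $h(\cdot,y)$ is predictable, and
\[|\xi|\le R,\qquad |h(t,0)|\le R,\qquad |h(t,y)-h(t,\bar y)|\le R|y-\bar y|.\]
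A \emph{datum} is an element of some $\mathcal D_R$. A \emph{solution} of \eqref{R} has $Y\in\Si$, $Z\cdot W\in BMO$, and continuous adapted non-decreasing $K_i$ with $K_i(0)=0$.

By \cite[Theorem 2.3]{HT16}, a system without reflection whose generators are $H_i(t,y)+f_i(t,z_i)$, with $H$ Lipschitz in $y$, $H(\cdot,0)$ bounded and $f_i$ as in (A1), has a unique solution in $\Si\times BMO$ for every bounded terminal value. This applies to \eqref{P}. We measure the violation of the constraint by
\[\Delta_m=\max_{i,j}\|(Y^m_i-Y^m_j-k_{i,j})^+\|_{\Si}.\]
Set $D(z)=1+\sup_{\omega,t}\max_{i,j}|f_i(t,z)-f_j(t,z)|$ and define $\rho,\sigma,\zeta$ by \eqref{rates}. With $\Gamma=1+3\gamma$ we have
\begin{equation}\label{elem}
D(z)\le\Gamma(1+|z|^2),\qquad m^{-1}\le\rho(m)\le\sigma(m)\le\Gamma,\qquad \sigma(m)\ge m^{-1/2}.
\end{equation}

\begin{theorem}\label{upper}
Assume (A1), (A2) and $(\xi,h)\in\mathcal D_R$. Then RBSDE \eqref{R} has a unique solution, and for all $m,p$,
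\[
\Delta_m+\|Y^m-Y\|_{\Si}\le C\rho(m),\qquad\|(Z^m-Z)\cdot W\|_{BMO}\le C\zeta(m),\qquad\|K(T)\|_{L^p}\le Cp\,\rho(p),
\]
where $C$ depends only on $n,d,T,\gamma,k$ and $R$.
\end{theorem}

Our main result is that there is no deterministic, time-independent family $(f_i)$ for which any of these bounds can be improved.

\begin{theorem}\label{lower}
Assume (A1), (A2) and (A3). There are $R_0,c>0$, depending only on $n,d,T,\gamma,k$, such that the following hold.
\begin{itemize}
\item[(i)] There is one datum in $\mathcal D_{R_0}$ such that, for all $m\ge16/T$ and all $p$,
\[
\min\{\Delta_m,\|Y^m-Y\|_{\Si}\}\ge c\rho(m),\quad\|(Z^m-Z)\cdot W\|_{BMO}\ge c\zeta(m),\quad\|K(T)\|_{L^p}\ge cp\,\rho(p).
\]
\item[(ii)] For all $m\ge16/T$,
\[\sup_{\mathcal D_{R_0}}|Y^m(0)-Y(0)|\ge c\rho(m),\qquad\sup_{\mathcal D_{R_0}}\|Z^m-Z\|_{\Ht}\ge c\zeta(m).\]
\item[(iii)] For every positive sequence $\epsilon_m\to0$ there is one datum in $\mathcal D_{R_0}$ such that
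\[\limsup_{m\to\infty}\frac{E|Y^m(T/2)-Y(T/2)|}{\epsilon_m\rho(m)}=\limsup_{m\to\infty}\frac{\|Z^m-Z\|_{\Ht}}{\epsilon_m\zeta(m)}=\infty.\]
\end{itemize}
In all three statements $h$ can be taken independent of $y$.
\end{theorem}

\begin{corollary}
Under (A1), (A2) and (A3) the following are equivalent:
\begin{itemize}
\item[(a)] all the differences $f_i-f_j$ are bounded;
\item[(b)] $K$ is bounded for every datum;
\item[(c)] $\Delta_m=O(1/m)$ for every datum;
\item[(d)] $\|Y^m-Y\|_{\Si}=O(1/m)$ for every datum.
\end{itemize}
Moreover, $Y^m\to Y$ in $\Si$ for every datum if and only if $f_i(z)-f_j(z)=o(|z|^2)$ as $|z|\to\infty$ for all $i,j$.
\end{corollary}
\begin{proof}
We have $m\rho(m)\uparrow\sup_zD(z)$ and $\rho(m)\downarrow\limsup_{|z|\to\infty}D(z)/|z|^2$. Now apply Theorem \ref{upper} and Theorem \ref{lower}(i).
\end{proof}

\begin{remark}\label{power}
Let $0\le\alpha\le2$. If $D(z)\le C(1+|z|^\alpha)$ for all $z$, and $D(z)\ge c|z|^\alpha$ along some ray, then
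\[\rho(m)\asymp m^{\alpha/2-1},\qquad\sigma(m)\asymp m^{\max(\alpha,1)/2-1}.\]
So for $0<\alpha<2$ the worst-case convergence of $Z^m$ is strictly slower with three modes than with two. The data in Theorem \ref{lower} are path-dependent, and we make no claim of sharpness within smooth Markovian data.
\end{remark}

\subsection{Existence and uniqueness}
We first collect some standard facts. The energy inequality \cite[Chapter VI]{DM} states that
\begin{equation}\label{energy}
E_\tau[(A(T)-A(\tau))^p]\le p!\,\|A\|_*^p.
\end{equation}
Let $\|\beta\cdot W\|_{BMO}\le b$ and let $\mathcal E$ be the stochastic exponential of $\beta\cdot W$. Then $dP^\beta=\mathcal E_TdP$ is a probability measure, and $E_\tau[(\mathcal E_T/\mathcal E_\tau)^q]\le C_b$ for some $q>1$ and $C_b$ depending only on $b$ \cite[Theorems 2.3 and 3.1]{Ka}. Together with \eqref{energy} and H\"older's inequality this gives, with a new $C_b$,
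\begin{equation}\label{change}
E^\beta_\tau[A(T)-A(\tau)]\le C_b\|A\|_*.
\end{equation}
Since $E_t|\log(\mathcal E_T/\mathcal E_t)|\le b+b^2/2$, Jensen's inequality conditionally on an event $G$ gives
\begin{equation}\label{event}
P(G|\mathcal F_t)\ge\tfrac14\quad\Longrightarrow\quad P^\beta(G|\mathcal F_t)\ge\tfrac14e^{-4b-2b^2}.
\end{equation}
To \emph{linearize} means to write $f_i(t,z)-f_i(t,\bar z)=\langle\beta,z-\bar z\rangle$ with $|\beta|\le\gamma(1+|z|+|\bar z|)$.

\begin{lemma}\label{max}
Let $X_1,\dots,X_n\in\Si$ satisfy
\[dX_i=-\langle\beta_i,V_i\rangle dt-dB_i+V_idW,\]
where $\|\beta_i\cdot W\|_{BMO}\le b$ and $B_i$ is continuous, adapted and of finite variation. Put $X^*=\max_iX_i$. Suppose that $\one_{\{X_i=X^*\}}dB_i\le\phi(t)dt+dA$ for all $i$, where $\phi\ge0$ is deterministic and $A$ is continuous, adapted and non-decreasing. Then
\[X^*(t)\le\|X^*(T)\|_\infty+\int_t^T\phi(s)ds+C_{n,b}\|A\|_*.\]
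\end{lemma}
\begin{proof}
Let $a(t)$ be the smallest index attaining the maximum. Applying Tanaka's formula $n-1$ times to $x\vee x'=x+(x'-x)^+$, we get
\begin{equation}\label{tanaka}
dX^*=\sum_i\one_{\{a=i\}}dX_i+dL\quad\text{with $L$ non-decreasing.}
\end{equation}
Put $\beta(t)=\beta_{a(t)}(t)$, so that $\|\beta\cdot W\|_{BMO}\le\sqrt n\,b$. Then $X^*+\int_0^\cdot\phi\,dt+A$ is a local submartingale under $P^\beta$. As $X^*$ is bounded, the claim follows by localization and \eqref{change}.
\end{proof}

Until the end of subsection 2.2 we assume (A1), (A2) and $(\xi,h)\in\mathcal D_R$, and constants depend only on $n,d,T,\gamma,k,R$.

\begin{lemma}\label{apriori}
Every solution of \eqref{R} satisfies $\|Y\|_{\Si}+\|Z\cdot W\|_{BMO}+\sum_i\|K_i\|_*\le C$. The same bound holds for $(Y^m,Z^m,K^m)$, uniformly in $m$.
\end{lemma}
\begin{proof}
The argument is the same in both cases. Let $\phi(t)=\|\sup_{s\ge t}|Y(s)|\|_\infty$. Linearize $f_i(t,Z_i)-f_i(t,0)$ and apply Lemma \ref{max} to $Y$ and to $-Y$. For $Y$ the term $dK_i$ has the favourable sign. For $-Y$ we use that $dK_i=0$ when $Y_i$ is a smallest component, because $k_*>0$. Thus $\phi(t)\le R+R\int_t^T(1+\phi)ds$, and Gronwall's lemma bounds $Y$. Next, $|f_i(t,z)|\le\gamma+2\gamma|z|^2$. With $\nu=4\gamma+2$, It\^o's formula gives
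\begin{equation}\label{exp}
de^{\pm\nu Y_i}\ge\nu e^{\pm\nu Y_i}\big((|Z_i|^2-C)dt\pm dK_i\pm Z_idW\big).
\end{equation}
The upper sign and a conditional expectation give the other two bounds.
\end{proof}

The following computation will be used twice. Let $(Y,Z,K)$ solve \eqref{R} for $(\xi,h)\in\mathcal D_R$, and let $(\bar Y,\bar Z,\bar K)$ solve \eqref{R} or \eqref{P} for $(\xi,\bar h)\in\mathcal D_R$. For $0<\lambda\le C$ we have
\[|f_i(t,(1+\lambda)z)-(1+\lambda)f_i(t,z)|\le C\lambda(1+|z|^2).\]
Linearize $f_i(t,\bar Z_i)-f_i(t,(1+\lambda)Z_i)$. Then $X=\bar Y-(1+\lambda)Y$ has the form required in Lemma \ref{max}, with $b\le C$, $|X(T)|\le\lambda R$ and
\begin{equation}\label{comp}
dB_i\le\big(\bar h_i(t,\bar Y)-h_i(t,Y)\big)dt+dK_i-d\bar K_i+\lambda\,dA.
\end{equation}
Here $dA=C(1+|Z|^2)dt+\sum_ldK_l$, so that $\|A\|_*\le C$. We denote the slack in the constraints by
\[S_{i,j}=Y_j+k_{i,j}-Y_i\ge0.\]

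\begin{proposition}\label{exist}
RBSDE \eqref{R} has a unique solution. If $h$ does not depend on $y$, then $Y^m\downarrow Y$ uniformly in $t$ almost surely, and $Z^m\to Z$ in $\Ht$.
\end{proposition}
\begin{proof}
In the first two steps $h$ does not depend on $y$.

\step1 If $i$ maximizes $Y^{m+1}_i-Y^m_i$, then $Y^{m+1}_i-Y^{m+1}_j\ge Y^m_i-Y^m_j$ for all $j$, and so $\dot K^{m+1}_i\ge\dot K^m_i$. Lemma \ref{max} gives $Y^{m+1}\le Y^m$. Let $Y$ be the limit, which is bounded. By \eqref{exp}, the processes $e^{\nu Y^m_i(t)}+Ct$ are continuous submartingales. A bounded decreasing limit of such processes is a c\`adl\`ag submartingale \cite[Theorem VI.18]{DM}. In particular $Y$ is c\`adl\`ag. From $EK^m_i(T)\le C$ we get $Y\in\overline Q$ almost everywhere. Right-continuity and $\xi\in\overline Q$ extend this to all $t$.

Fix $i$, and let $j$ minimize $Y^m_j+k_{i,j}$ over all indices, including $i$. The triangle inequality gives $Y^m_j\le Y^m_l+k_{j,l}$ for all $l$, that is, $\dot K^m_j=0$. By \eqref{tanaka} and the lower sign in \eqref{exp}, $\max_je^{-\nu(Y^m_j(t)+k_{i,j})}+Ct$ is a submartingale. Hence so is its limit $e^{-\nu Y_i(t)}+Ct$. All martingales in our filtration are continuous, so by the Doob--Meyer decomposition a bounded c\`adl\`ag submartingale has no negative jumps. Thus neither $e^{\nu Y_i}$ nor $e^{-\nu Y_i}$ has negative jumps, and $Y$ is continuous. By Dini's theorem the convergence is uniform in $t$.

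\step2 By Lemma \ref{apriori} and \eqref{energy}, the total variations of the drifts of the $Y^m$ are bounded in $L^2$. It\^o's formula for $(Y^m_i-Y^{m'}_i)^2$ therefore gives
\[\|Z^m-Z^{m'}\|_{\Ht}^2\le C\,\big\|\sup_t|Y^m(t)-Y^{m'}(t)|\big\|_{L^2}\longrightarrow0.\]
The limit $Z$ inherits the $BMO$ bound. Along a subsequence, $K^m$ converges uniformly almost surely to a process $K$ for which the first line of \eqref{R} holds. On a compact interval on which $\min_{j\ne i}S_{i,j}>0$, the path $K^m_i$ is constant for large $m$, and hence so is $K_i$. This gives the third line of \eqref{R}.

\step3 Let $Y,\bar Y$ solve \eqref{R} with the same $\xi$ and with $h,\bar h$ independent of $y$. Suppose that $|h-\bar h|\le\phi$ with $\phi$ deterministic, and put $X=\bar Y-(1+\lambda)Y$. If $S_{i,j}=0$ for some $j\ne i$, then $X_i-X_j\le-\lambda k_{i,j}<0$. So $dK_i=0$ on $\{X_i=X^*\}$. Apply \eqref{comp} and Lemma \ref{max}, let $\lambda\to0$, and exchange the two solutions. This yields
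\[|Y(t)-\bar Y(t)|\le\int_t^T\phi(s)ds.\]
In particular $Y$ is unique, and it determines $Z$ and $K$. For general $h$ we use a fixed point as in \cite{CEK,LZ}. Let $\Phi(y)$, for $y\in\Si$, be the first component of the solution with running term $h(t,y(t))$. By the last estimate, the $N$-th iterate of $\Phi$ has Lipschitz constant at most $(RT)^N/N!$. Hence $\Phi$ has exactly one fixed point.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
From now on $U=Y^m-Y$ and $V=Z^m-Z$. Then $\Delta_m\le2\|U\|_{\Si}$ and
\begin{equation}\label{pen}
\dot K^m_i=m\sum_{j\ne i}(U_i-U_j-S_{i,j})^+.
\end{equation}

\step1 \emph{The reflecting process.} Put $g_i=h_i(t,Y)+f_i(t,Z_i)$. For $j\ne i$,
\[dS_{i,j}=(g_i-g_j)dt+dK_j-dK_i+(Z_j-Z_i)dW.\]
Since $S_{i,j}=S_{i,j}^+$, Tanaka's formula shows that $\int_0^\cdot\one_{\{S_{i,j}=0\}}dS_{i,j}$ is non-decreasing. On $\{S_{i,j}=0\}$ we therefore have $Z_i=Z_j$ almost everywhere and $dK_i\le(g_i-g_j)dt+dK_j$. On the same set,
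\[S_{j,l}=S_{i,l}+k_{i,j}+k_{j,l}-k_{i,l}\ge\kappa\quad\text{for all }l\ne j,\]
so that $dK_j=0$ there. These sets carry $dK_i$. Hence $K_i$ is absolutely continuous, and
\begin{equation}\label{density}
\dot K_i\le C_0D(Z_i).
\end{equation}
It follows that $K_i(T)\le C_0\rho(p)\big(pT+\int_0^T|Z_i|^2dt\big)$, and \eqref{energy} gives $\|K(T)\|_{L^p}\le Cp\rho(p)$.

\step2 \emph{The error in $Y$.} Write $\rho=\rho(m)$, and let $\lambda=C_0\rho/k_*$ and $X=Y^m-(1+\lambda)Y=U-\lambda Y$. Suppose that $X_i=X^*$ and $S_{i,j}=0$ for some $j\ne i$. Then $U_i-U_j\ge\lambda k_{i,j}\ge C_0\rho$, so $\dot K^m_i\ge C_0m\rho$ by \eqref{pen}. On the other hand, $\dot K_i\le C_0\rho(m+|Z_i|^2)$ by \eqref{density}. If there is no such $j$, then $\dot K_i=0$. In both cases
\[\dot K_i-\dot K^m_i\le C_0\rho|Z_i|^2\quad\text{on }\{X_i=X^*\}.\]
Let $\phi(t)=\|\sup_{s\ge t}|U(s)|\|_\infty$. By \eqref{comp} and Lemma \ref{max}, $U_i(t)\le C\rho+R\int_t^T\phi\,ds$. If $U_i$ is a smallest component of $U$, then $\dot K^m_i=0$ by \eqref{pen}. So Lemma \ref{max} applied to $-U$ gives $-U_i(t)\le R\int_t^T\phi\,ds$. Gronwall's lemma yields $\|U\|_{\Si}\le C\rho$.

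\step3 \emph{The error in $Z$.} We have
\[dU_i=(\dot K^m_i-\dot K_i-F_i)dt+V_idW,\qquad F_i=h_i(t,Y^m)+f_i(t,Z^m_i)-g_i.\]
It\^o's formula for $U_i^2$ and Lemma \ref{apriori} give
\begin{equation}\label{Vcrude}
[\,|V_i|^2]_*\le2\|U\|_{\Si}\,[\dot K^m_i+\dot K_i+|F_i|\,]_*\le C\|U\|_{\Si}\le C\rho.
\end{equation}
This is the assertion for $n\ge3$.

\step4 \emph{Two modes.} Let $n=2$, so that $S_{1,2}+S_{2,1}=\kappa$. Write $\sigma=\sigma(m)$, $v=\|V\cdot W\|_{BMO}$, $w=U_1-U_2$ and $N=1+|Z|+|Z^m|$. If $\|U\|_{\Si}>\kappa/8$, then $\sigma\ge\rho\ge1/C$ by Step 2, and $v\le C\le C\sigma$. So assume that $\|U\|_{\Si}\le\kappa/8$. Note that
\[[N^2]_*\le C,\qquad[N|V|\,]_*\le Cv,\qquad|F_i|\le C(\rho+N|V|),\qquad |w|\le C\rho\le C\sigma.\]
Where $S_{1,2}>0$ we have $w(\dot K_1-\dot K^m_1)=-mw(w-S_{1,2})^+\le0$. Where $S_{1,2}=0$, \eqref{density} and Young's inequality give
\begin{align*}
w(\dot K_1-\dot K^m_1)&\le C_0\sigma\sqrt{(1+|Z_1|^2)(m+|Z_1|^2)}\,w^+-m(w^+)^2\\
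&\le\tfrac14C_0^2\sigma^2(1+|Z_1|^2)+|Z_1|^2w^2\le C\sigma^2N^2.
\end{align*}
By symmetry the same bound holds for $-w(\dot K_2-\dot K^m_2)$. It\^o's formula for $w^2$ then yields
\begin{equation}\label{diff}
[\,|V_1-V_2|^2]_*\le C(\sigma^2+\sigma v).
\end{equation}
Take a smooth $\psi:[0,\kappa]\to[0,1]$ equal to $0$ on $[0,\kappa/4]$ and to $1$ on $[3\kappa/4,\kappa]$. Put $\Psi=\psi(S_{1,2})$ and $u=\Psi U_1+(1-\Psi)U_2$. Then
\[du=\Psi\,dU_1+(1-\Psi)dU_2+w\,d\Psi+d\langle w,\Psi\rangle.\]
Since $|w|\le\kappa/4$, both $\dot K_1$ and $\dot K^m_1$ vanish where $\Psi\ne0$, and both $\dot K_2$ and $\dot K^m_2$ vanish where $\Psi\ne1$. The drift of $\Psi$ is at most $CN^2$ in absolute value. Hence the drift of $u$ is at most $C(\rho N^2+N|V|)$ in absolute value. As $|u|\le C\rho$, It\^o's formula for $u^2$ gives
\[\big[\,|V_2+\Psi(V_1-V_2)+w\psi'(S_{1,2})(Z_2-Z_1)|^2\big]_*\le C\rho(\rho+v).\]
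Combining this with \eqref{diff}, we get $v^2\le C(\sigma^2+\sigma v)$, and so $v\le C\sigma$. \rule{0.5em}{0.5em}

\begin{remark}
For an individual datum, $\|Y^m-Y\|_{\Si}=O(1/m)$ if and only if $\dot K$ is bounded, and the error is $o(1/m)$ only if $K=0$. Indeed, if $\dot K_i\le\Lambda$ for all $i$, Step 2 works with $\lambda=\Lambda/(mk_*)$; this is the oblique analogue of the first-order bound in \cite{GW}. Conversely, let $\ell=\liminf m\|U\|_{\Si}<\infty$. Along a subsequence realizing $\ell$, \eqref{Vcrude} gives $K^m(t)\to K(t)$ in $L^1$. Since $\dot K^m_i\le2nm\|U\|_{\Si}$, we obtain $\dot K_i\le2n\ell$.
\end{remark}

\subsection{Proof of Theorem \ref{lower}}
Now (A3) is also in force, $m\ge8/T$, and constants depend only on $n,d,T,\gamma,k$. We construct solutions forwards. That is, we choose $Y(0)$, $Z$, $K$ and a bounded process $h$, define $Y$ by
\[dY_i=-(h_i+f_i(Z_i))dt+dK_i+Z_idW,\]
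check the last two lines of \eqref{R}, and put $\xi=Y(T)$. On an interval where $Z=0$ we may instead prescribe Lipschitz paths $Y,K$ and put $h=\dot K-\dot Y$.

In Steps 1--5, $|Y|$ and $|h|$ will be bounded by one constant $R_1$, whatever values the parameters of the constructions take. Thus Lemma \ref{apriori} and Theorem \ref{upper} apply with $R=R_1$. In particular, the lower bound in \eqref{event} is at least one fixed $c_1\in(0,1)$ whenever $|\beta|\le\gamma(1+|Z|+|Z^m|)$.

Let $E^i$ denote expectation under the measure that linearizes $f_i(Z^m_i)-f_i(Z_i)$. For $\mu\ge0$ and stopping times $\tau\le\tau'\le T$,
\begin{equation}\label{rep}
U_i(\tau)=E^i_\tau\Big[e^{-\mu(\tau'-\tau)}U_i(\tau')+\int_\tau^{\tau'}e^{-\mu(s-\tau)}\big(\dot K_i+\mu U_i-\dot K^m_i\big)ds\Big].
\end{equation}
Proposition \ref{exist} and the case $\mu=0$, $\tau'=T$ give
\begin{equation}\label{UK}
0\le U_i\le\|K_i(T)\|_\infty.
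\end{equation}
Whenever a vector $z$ has been chosen, we relabel the modes so that $f_1(z)=\max_lf_l(z)$ and $f_2(z)=\min_lf_l(z)$, and we write $D=D(z)=1+f_1(z)-f_2(z)$.

\step1 \emph{Solutions that stay on one face.} Define $y^*$ by
\[y^*_1=k_{1,2},\qquad y^*_2=0,\qquad y^*_l=k_{l,2}-\kappa/2\quad(l\ge3).\]
By (A2), at $y^*$ we have $S_{1,2}=0$, and $S_{i,j}\ge\kappa/2$ for every other pair $i\ne j$. Let $\varepsilon_0=\min\{1/4,\kappa/(8\Gamma)\}$. Fix $z$ and a predictable $\{0,1\}$-valued process $\theta$ such that
\begin{equation}\label{theta}
(1+|z|^2)\int_0^T\theta\,dt\le\varepsilon_0,\qquad\sup_t\Big|\int_0^t\theta z\,dW\Big|\le1.
\end{equation}
Start from $Y(0)=y^*$ and put
\begin{equation}\label{face}
Z_l=\theta z\ \text{ for all }l,\qquad h_1=\theta,\quad\dot K_1=D\theta,\qquad h_l=K_l=0\ \text{ for }l\ne1.
\end{equation}
Then $dY_1=dY_2$, so $S_{1,2}\equiv0$. Every other slack moves by at most $D\int_0^T\theta\,dt\le\kappa/8$, and so stays at least $3\kappa/8$. We have thus obtained a solution of \eqref{R}, and it is bounded by \eqref{theta}. By \eqref{UK}, $U_l=0$ for $l\ne1$ and $0\le U_1\le\kappa/8$. Hence $\dot K^m_1=mU_1$ by \eqref{pen}, and \eqref{rep} with $\mu=m$ becomes
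\begin{equation}\label{resolvent}
U_1(t)=D\,E^1_t\int_t^Te^{-m(s-t)}\theta(s)ds.
\end{equation}

\step2 \emph{The error in $Y$.} Choose $z$ with $D/(m+|z|^2)\ge\rho(m)/2$, and let $\delta=\varepsilon_0/(m+|z|^2)\le1/m$. Let $\tau$ be the first time at which $|\langle z,W\rangle|=1$, and take $\theta=\one_{[0,\delta\wedge\tau]}$. Then \eqref{theta} holds, and $P(\tau<\delta)\le|z|^2\delta\le1/4$ by Doob's inequality. From \eqref{resolvent} and \eqref{event},
\[Y^m_1(0)-Y^m_2(0)-k_{1,2}=U_1(0)\ge e^{-1}c_1D\delta\ge c\rho(m).\]

\step3 \emph{A datum with $\|V\|_{\Ht}\ge c\sigma(m)$, for any $n\ge2$.} Choose $z$ at which the quotient defining $\sigma(m)$ is at least $\sigma(m)/2$. Put
\[\delta=\frac{\varepsilon_0}{m+|z|^2},\qquad t_j=\frac{8j}m,\qquad M=\Big\lfloor\min\Big\{\frac{mT}8,\frac{m+|z|^2}{1+|z|^2}\Big\}\Big\rfloor\ge c\,\frac{m+|z|^2}{1+|z|^2}.\]
The inequality holds because both entries of the minimum are at least $1$ and the second is at most $m$. For $0\le j<M$ let $\chi_j$ be the sign of $W^1(t_j+1/m)-W^1(t_j)$, and let
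\[\theta^0=\sum_{j<M}\one_{\{\chi_j=1\}}\one_{(t_j+1/m,\,t_j+1/m+\delta]}.\]
Let $\tau$ be the first time at which $|\int_0^\cdot\theta^0z\,dW|=1$, and take $\theta=\theta^0\one_{[0,\tau]}$ in Step 1. Again \eqref{theta} holds and $P(\tau\le T)\le1/4$. The bursts have length $\delta\le1/m$ and are at least $7/m$ apart. So \eqref{resolvent} gives
\[0\le U_1\le D\delta\sum_{i\ge0}e^{-7i}\le2D\delta.\]
On the $j$-th block,
\[U_1(t_j)=e^{-8}U_1(t_{j+1})+\int_{t_j}^{t_{j+1}}e^{-m(s-t_j)}\big((D\theta+F_1)ds-V_1dW\big),\]
where $|F_1|\le\gamma(1+2\theta|z|+|V_1|)|V_1|$. Multiply by $\chi_j$ and take expectations under $P$. The left side gives zero, since $\chi_j$ is centred and independent of $\mathcal F_{t_j}$. The term $D\theta$ contributes at least $e^{-2}D\delta\,P(\chi_j=1,\tau>T)\ge e^{-2}D\delta/4$. With $v_j^2=E\int_{t_j}^{t_{j+1}}|V_1|^2ds$, the Cauchy--Schwarz inequality gives
\[\big(\tfrac14e^{-2}-2e^{-8}\big)D\delta\le v_j+\gamma\big(\sqrt T+2|z|\sqrt\delta\big)v_j+\gamma v_j^2\le Cv_j,\]
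where we used $v_j\le C$ from Lemma \ref{apriori}. Summing over $j$, we obtain
\[\|V\|_{\Ht}^2\ge cMD^2\delta^2\ge c\sigma(m)^2.\]

\step4 \emph{A datum with $\|V\|_{\Ht}^2\ge c\rho(m)$, for $n\ge3$.} Choose $z$ as in Step 2, and put
\[\varepsilon=\min\Big\{\varepsilon_0,\frac{c_1\kappa}{4\Gamma},\frac T{16\Gamma}\Big\},\qquad\delta=\frac\varepsilon{m+|z|^2},\qquad\eta=\tfrac12e^{-2}c_1\varepsilon\rho(m).\]
Then $\eta\le\min\{\kappa/8,T/16\}$. By Theorem \ref{upper} there is a constant $L\ge2$ such that $\|U\|_{\Si}\le L\eta$ for all data in $\mathcal D_{R_1}$. If $m\eta<\log(2L)$, then $\rho(m)\le C/m\le C\sigma(m)^2$, and Step 3 suffices. So assume that $m\eta\ge\log(2L)$, and let $r=1/(8nLm)$, which is at most $\eta$. The solution consists of four pieces.

\smallskip
(a) On $[0,T/4]$ let $Z=0$ and
\[Y_3=0,\qquad Y_1=-k_{3,1},\qquad Y_l=-k_{3,l}+q(t)\quad(l\ne1,3),\]
where $q$ takes values in $[0,\eta]$. Then $S_{3,1}=0$ and $S_{3,l}=q$ for $l\ne1,3$, while $S_{i,j}\ge\kappa-\eta$ for $i\ne3$, $j\ne i$. Only $K_3$ will increase. Put $t_j=4j\eta$ and $M=\lfloor T/(16\eta)\rfloor\ge c/\eta$. For $0\le j<M$, let $\chi_j$ be the sign of $W^1(t_j+r)-W^1(t_j)$, and divide $[t_j,t_{j+1}]$ into four equal parts.
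\begin{itemize}
\item If $\chi_j=1$, then $q=\eta$ on the whole block, and $\dot K_3$ is $1$ on the third part and $0$ elsewhere.
\item If $\chi_j=-1$, then $K_3$ is constant on the block. On the four parts in turn, $q$ equals $\eta$, falls linearly to $0$, stays at $0$, and returns linearly to $\eta$.
\end{itemize}
These prescriptions agree on the first part, so they are adapted. On $[t_M,T/4]$ we keep $Y$ and $K$ constant.

\smallskip
(b) On $[T/4,T/2]$ let $Z=0$, keep $K$ constant, and move $Y$ linearly to the deterministic point $Y(T/2)$ specified in (c).

\smallskip
(c) Let $T_1=T/2+1/m$ and $G=\{W^1(T_1)>W^1(T/2)\}$. On $[T/2,T_1]$ put $h=0$, keep $K$ constant, and let $Y_l=y^*_l$ and $Z_l=0$ for $l\ne1$. Let $(Y_1,Z_1)$ solve the scalar BSDE with generator $f_1$ and terminal value $y^*_1-\frac\kappa4\one_{G^c}$ at $T_1$. This equation involves only the increments of $W$ after $T/2$, so $Y_1(T/2)$ is deterministic. Linearizing $f_1(Z_1)-f_1(0)$, we get
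\begin{equation}\label{coin}
Y_1(t)=y^*_1-\tfrac\kappa4P^\beta(G^c|\mathcal F_t).
\end{equation}
Hence $Y\in\overline Q$ on this interval, and by convexity also on the interval in (b).

\smallskip
(d) On $[T_1,T]$ use \eqref{face} with $\theta=\one_G\one_{(T_1,(T_1+\delta)\wedge\tau]}$, where $\tau$ is the first time $t\geq T_1$ at which $|\langle z,W(t)-W(T_1)\rangle|=1$. On $G$ we have $Y(T_1)=y^*$, as in Step 1. On $G^c$ the process $Y$ stays constant.

\smallskip
These four pieces form a solution of \eqref{R}. The bounds on $|Y|$ and $|h|$ do not depend on the parameters; in particular $|h|\le1$ in (a). By \eqref{UK},
\[U_l=0\quad(l\ne1,3),\qquad 0\le U_1\le D\delta\le\varepsilon\Gamma\le\min\{\kappa/8,c_1\kappa/4\}.\]

We first show that
\begin{equation}\label{bias}
U_1\ge\eta\quad\text{on }[0,T/2].
\end{equation}
On $[T/2,T]$ we have $S_{1,l}\ge3\kappa/8$ for $l\ge3$, and so $\dot K^m_1\le mU_1$. The event $G\cap\{\tau\ge T_1+\delta\}$ is independent of $\mathcal F_{T/2}$ and has probability at least $3/8$. By \eqref{rep} with $\mu=m$ and by \eqref{event},
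\[U_1(T/2)\ge E^1_{T/2}\int_{T/2}^Te^{-m(s-T/2)}dK_1(s)\ge e^{-2}c_1D\delta\ge\eta.\]
Next, \eqref{coin} and \eqref{event} give $S_{1,l}(T/2)\ge c_1\kappa/4$ for every $l\ne1$. The same bound holds in (a), and therefore in (b). So on $[0,T/2]$ both $K_1$ and $K^m_1$ are constant, and $U_1(t)=E^1_t[U_1(T/2)]$. This proves \eqref{bias}.

Now fix a block in (a) and put $s_j=t_j+r$. On $\{\chi_j=1\}$, \eqref{pen} and \eqref{bias} show that $\dot K^m_3$ vanishes within the block whenever $U_3\le\eta$. Let $\tau'$ be the first time in $[s_j,t_{j+1}]$ at which $U_3\ge\eta$, with $\tau'=t_{j+1}$ if there is none. On this event, either $U_3(\tau')\ge\eta$ or $K_3(\tau')-K_3(s_j)=\eta$. So \eqref{rep} with $\mu=0$ gives
\[U_3(s_j)\ge\eta\quad\text{on }\{\chi_j=1\}.\]
On $\{\chi_j=-1\}$ the process $K_3$ is constant on the block. On the third part we have $S_{3,2}=U_2=0$, and hence $\dot K^m_3\ge mU_3$. Using \eqref{rep} with $\mu=m$ on that part and with $\mu=0$ before it, we get
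\[U_3(s_j)\le e^{-m\eta}L\eta\le\eta/2\quad\text{on }\{\chi_j=-1\}.\]
Therefore $E[\chi_j(U_3(s_j)-U_3(t_j))]\ge\eta/4$. On the other hand,
\[U_3(s_j)-U_3(t_j)=\int_{t_j}^{s_j}\big(\dot K^m_3-f_3(V_3)\big)ds+\int_{t_j}^{s_j}V_3dW,\qquad\int_{t_j}^{s_j}\dot K^m_3ds\le nmL\eta r=\frac\eta8.\]
With $v_j^2=E\int_{t_j}^{s_j}|V_3|^2ds$, it follows that $\eta/8\le v_j+\gamma\sqrt T\,v_j+\gamma v_j^2\le Cv_j$. Summing over the blocks,
\[\|V\|_{\Ht}^2\ge cM\eta^2\ge c\rho(m).\]

\step5 \emph{The moments of $K$.} Choose $z$ with $D/(p+|z|^2)\ge\rho(p)/2$, and let $\delta=Tp/(p+|z|^2)$. Let $X(t)=\langle z,W(t)\rangle-f_2(z)t$, let $\tau$ be the first time at which $|X|=1$, and put $\theta=\one_{[0,\delta\wedge\tau]}$. For all $l$ set
\[Y_l(t)=k_{l,2}+X(t\wedge\delta\wedge\tau),\quad Z_l=\theta z,\quad h_l=\theta\one_{\{l=1\}},\quad\dot K_l=h_l+\theta\big(f_l(z)-f_2(z)\big).\]
This is a solution, because $Y\in\overline Q$, $S_{l,2}\equiv0$ and $K_2=0$. On $\{\tau\ge\delta\}$ we have $K_1(T)=D\delta\ge Tp\rho(p)/2$. We claim that $P(\tau\ge\delta)\ge e^{-Cp}$, which gives $\|K(T)\|_{L^p}\ge cp\rho(p)$.

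The claim is clear if $z=0$. Otherwise let $\beta=f_2(z)|z|^{-2}z\,\one_{[0,\delta]}$, so that $|\beta|\le\gamma(1+|z|)$. Under $P^\beta$, the process $e^{\pi^2|z|^2t/8}\cos(\pi X(t)/2)$ is a martingale on $[0,\delta]$. Stopping it at $\tau\wedge\delta$ gives $P^\beta(\tau\ge\delta)\ge e^{-\pi^2|z|^2\delta/8}$. By the Cauchy--Schwarz inequality,
\[P(\tau\ge\delta)\ge P^\beta(\tau\ge\delta)^2e^{-\gamma^2(1+|z|)^2\delta}.\]
Since $(1+|z|^2)\delta\le Tp$, the claim follows.

\step6 \emph{Conclusion.} Steps 2--4 prove (ii). For the other assertions, take any sequence of the above examples, numbered $1,2,\dots$ and constructed for the horizon $T/2$. Let $J$ be $\mathcal F_{T/4}$-measurable with $P(J=j)=2^{-j}$. Put $Y=0$ on $[0,T/4]$, and move $Y$ linearly during $[T/4,T/2]$ to the initial point of example $J$, with $Z=0$ and $K=0$ up to $T/2$. After $T/2$, run example $J$ with the Brownian motion $W(T/2+\cdot)-W(T/2)$.

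The bounds of Lemma \ref{apriori} are uniform over the examples. So this is the solution for a datum in $\mathcal D_{R_0}$, with a constant $R_0\ge R_1$. For the same reason the penalized solutions of the examples can be pasted together on $[T/2,T]$. By uniqueness, $(Y^m,Z^m)$ agrees on $\{J=j\}\times[T/2,T]$ with the penalized solution of example $j$.

For (i) and each $m\ge16/T$, place the example of Step 2 at position $3m-2$, and that of Step 3 (if $n=2$) or Step 4 (if $n\ge3$) at position $3m-1$. Place the example of Step 5 at position $3p$, and fill unused positions with the zero solution. Every event $\{J=j\}$ belongs to $\mathcal F_{T/2}$ and has positive probability, so the bounds in $\Si$ and $BMO$ carry over without loss. The bound in $L^p$ loses only the factor $(2^{-3p})^{1/p}=1/8$.

For (iii), choose $16/T\le m_1<m_2<\cdots$ with $\epsilon_{m_j}\le4^{-j}/j$, and place the two examples for $m_j$ at positions $2j-1$ and $2j$. At $m=m_j$, both quotients in (iii) are at least $cj$. \rule{0.5em}{0.5em}

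\section{Risk-sensitive optimal switching}
In \cite[Section 3]{LZ}, a switching problem with exponential cost for a functional SDE is associated with RBSDE \eqref{R} for
\begin{equation}\label{risk}
h_i(t,y)=l_i(t),\qquad f_i(t,z)=\langle b_i(t),z\rangle+\frac{a_i}2|z|^2.
\end{equation}
The running costs $l_i$ and the drifts $b_i$ are bounded predictable processes, and $a_i=1$ there. We allow arbitrary real constants $a_i$. The choice $a_i=0$ is the risk-neutral problem of \cite{HT10}. There are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
 & $\|Y^m-Y\|_{\Si}$ & \multicolumn{2}{c|}{$\|(Z^m-Z)\cdot W\|_{BMO}$} & $\|K(T)\|_{L^p}$\\
 & & \ \ $n=2$\ \ & $n\ge3$ & \\ \hline
$a_i$ all equal, $b_i$ all equal & $m^{-1}$ & $m^{-1/2}$ & $m^{-1/2}$ & $1$\\
$a_i$ all equal, $b_i$ not all equal & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-1/4}$ & $p^{1/2}$\\
$a_i$ not all equal & $1$ & $1$ & $1$ & $p$
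\end{tabular}
\end{center}

\begin{theorem}\label{app}
Assume (A2), and let the generator be given by \eqref{risk}.
\begin{itemize}
\item[(i)] For every bounded $\xi$ with values in $\overline Q$, RBSDE \eqref{R} has a unique solution. Each quantity in the table is at most a constant times its entry.
\item[(ii)] If the $b_i$ are constant vectors, there are bounded $\xi$ and $l$ for which each quantity is at least a positive constant times its entry, for all $m\ge16/T$ and all $p$.
\item[(iii)] In all three regimes, $Y^m\to Y$ uniformly in $t$ almost surely and $Z^m\to Z$ in $\Ht$. If the $b_i$ are constant and the $a_i$ are not all equal, this convergence can be arbitrarily slow: for every positive $\epsilon_m\to0$ there are bounded $\xi$ and $l$ for which neither $E|Y^m(T/2)-Y(T/2)|$ nor $\|Z^m-Z\|_{\Ht}$ is $O(\epsilon_m)$.
\end{itemize}
\end{theorem}
\begin{proof}
Assumption (A1) holds, and $D(z)\le C(1+|z|^\alpha)$ with $\alpha=0,1,2$ in the three rows. For constant $b_i$, (A3) holds and $D(z)\ge c|z|^\alpha$ along a suitable ray. Apply Theorems \ref{upper} and \ref{lower}, Remark \ref{power} and Proposition \ref{exist}.
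\end{proof}

\begin{remark}
When the drifts differ, \eqref{risk} does not satisfy $f_1=\dots=f_n$. Theorem \ref{app}(i) supplies the solvability needed in \cite[Section 3]{LZ}, but the boundedness of $K$ asserted there can fail, even with constant coefficients. Take $n=2$, $d=1$, $a_1=a_2=1$, $b_1=1$, $b_2=0$ and $l=0$. Put $J=|W(T/2)|$ and
\[X(t)=\one_{\{t\ge T/2\}}\Big(J\big(W(t)-W(T/2)\big)-\tfrac12J^2(t-T/2)\Big),\qquad\tau=\inf\{t:|X(t)|=1\}\wedge T.\]
For $\xi=(X(\tau)+k_{1,2},X(\tau))$ the solution is
\[Y_2=X(\cdot\wedge\tau),\qquad Y_1=Y_2+k_{1,2},\qquad Z_1=Z_2=\dot K_1=J\one_{(T/2,\tau]},\qquad K_2=0.\]
Since $P(\tau=T\,|\,J)>0$, the random variable $K_1(T)=J(\tau-T/2)$ is unbounded.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CEK} J.-F. Chassagneux, R. Elie and I. Kharroubi, A note on existence and uniqueness for solutions of multidimensional reflected BSDEs, \emph{Electron. Commun. Probab.} 16 (2011), 120--128.
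\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{EK} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.
\bibitem{GW} E. Gobet and W. Wang, Improved convergence rate for reflected BSDEs by penalization method, preprint, 2023.
\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010), 403--426.
\bibitem{HT10} Y. Hu and S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010), 89--121.
\bibitem{HT16} Y. Hu and S. Tang, Multi-dimensional backward stochastic differential equations of diagonally quadratic generators, \emph{Stochastic Process. Appl.} 126 (2016), 1066--1086.
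\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} 34 (1991), 143--155.
\bibitem{JLZ} G. Jia, P. Luo and M. Zhu, A note on convergence rate for reflected BSDEs with quadratic generators by penalization method, arXiv:2605.25719, 2026.
\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{LP} W. Lee and H. Park, Two-grid penalty approximation scheme for doubly reflected BSDEs, arXiv:2603.09757, 2026.
\bibitem{LZ} P. Luo and M. Zhu, Diagonally quadratic BSDE with oblique reflection and optimal switching, arXiv preprint, November 2021.
\bibitem{RZ1} C. Reisinger and Y. Zhang, A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates, \emph{SIAM J. Numer. Anal.} 57 (2019), 1625--1648.
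\bibitem{RZ2} C. Reisinger and Y. Zhang, Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems, arXiv:1901.07841, 2019.
\end{thebibliography}

\end{document}
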